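# Minimax Spatial Causal Tensor Completion: When Do Multiple Outcomes Help Adjust for Spatial Confounding?

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of chemical mixtures often record one exposure combination and $O$ health outcomes at each of $N$ locations. Zhou, Reich and Yang (2026) model the potential outcomes as a low-rank tensor whose spatial factor has graph-Laplacian coefficients decaying like $j^{-s}$. Their error bound is at least of order $\log N/\min(N,O)$, so it does not vanish when $O$ is fixed. For fixed ranks, we determine the minimax rate of this model up to constants, jointly in the three dimensions, the overlap and the noise level. A bounded number of convex programs and singular value decompositions attains it, with no propensity model. With fixed exposures, overlap and noise, the rate over all graphs is $N^{-(2s-1)/(2s)}$, however many outcomes are measured. On every connected bounded-degree planar graph, and every connected nearest-neighbor graph of points in the plane, it is $(NO)^{-(2s-1)/(2s)}+N^{-1}$. Both upper bounds follow from one inequality involving a computable index of eigenvector localization.

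*Keywords:* Balancing weights; Graph Laplacian; Leverage scores; Potential outcomes; Tucker decomposition.

## 1 Introduction

Drinking-water contaminants such as per- and polyfluoroalkyl substances (PFAS) occur in combinations and may affect many diseases. Exposure and disease both follow geography, so comparisons between communities can be distorted by unmeasured spatial variables. Zhou, Reich and Yang (2026), henceforth ZRY, treat this as tensor completion. They arrange the potential outcomes of $N$ units, $L$ exposure combinations and $O$ outcomes in a low-rank tensor, and approximate the confounder by Laplacian eigenvectors.

Their Theorem 1 bounds the normalized squared error by the largest of five terms. For fixed ranks, the fifth has order
$$
A_5\asymp \frac{\log(N+L+O)}{p_{\min}^2\,\min(N,O)},
$$
where $p_{\min}$ bounds the propensities from below. This leaves two questions. Can the tensor be estimated consistently from a fixed number of outcomes? How much do further outcomes help? The second is delicate because all outcomes of a unit are observed or missing together. More outcomes average out noise, but they reveal no further location under a given exposure.

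Several literatures bear on these questions. Gao et al. (2025) study inverse-probability-weighted Tucker completion for sequential treatments. Koltchinskii and Rangel (2013) obtain nearly minimax rates for low-rank kernels that are smooth on a graph. For a single graph signal and a known sampling law, Chen et al. (2016) and Puy et al. (2018) show that localized eigenvectors make uniform sampling inefficient.

Two recent papers are closest in their use of side information. Huang et al. (2026) combine low-rank and Laplacian penalties for tensors, assuming that the population design operator is known. Yang and Ma (2026) analyze matrix completion with inexact side information under uniform entry sampling, with guarantees that depend on the coherence of the features and on a condition number. In our problem whole fibers are missing, the sampling law is unknown, and the eigenvectors may be arbitrarily coherent.

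Our estimator builds on several existing ideas. We compress one mode against a few informative vectors, as in Yu and Xi (2020), and alternate between factors on fresh samples, as in Jain et al. (2013). We choose weights by optimization (Zubizarreta 2015; Wang et al. 2021) and certify them through a hidden uniform subsample, as in Cheng and Ge (2018). The added ingredient is a set of pseudo-observations, chosen by a semidefinite program, which stabilizes the fit where the realized exposures leave it undetermined.

We make three contributions. First, we prove an error bound for every graph, which gives consistency even with one outcome. Second, we show that planar and nearest-neighbor graphs have little low-frequency localization, however unevenly the locations are spread. Third, we prove lower bounds. They match the upper bounds up to constants over all graphs. They also match over planar and nearest-neighbor graphs, apart from logarithms in a term that matters only under polynomially small overlap.

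Section 2 recalls the motivating design. Section 3 gives the model and estimator, Section 4 states the results, and Section 5 discusses limitations. Supplements A–C contain the proofs.

## 2 Motivating PFAS Design

ZRY analyze $N=5{,}495$ water systems, $L=4$ exposure combinations and $O=13$ diseases. Three features of their study guide our theory. The number of outcomes is small relative to $N$. Many exposed units have estimated propensities below $0.05$. The graph is a symmetrized four-nearest-neighbor graph of irregularly placed centroids, so results for regular grids do not apply directly. We do not reanalyze these data.

## 3 Spatial Causal Tensor Model

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{2,\infty}$ for the largest row norm. The rows of a matrix $F$ are $f_i^\top$. Minimum is denoted by $\wedge$.

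The units are the vertices of a connected graph $G$. Its normalized Laplacian has eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $\phi_1,\dots,\phi_N$. When eigenvalues repeat, the choice of eigenbasis is part of $G$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters $(r,d,\mu,C_S,s,\epsilon,\Delta)$ introduced below.

### 3.2 Tensor Formulation of Potential Outcomes

Binary exposures define $L$ combinations, so $L\ge2$ is even. The potential outcomes are
$$
\mathcal Y=\mathcal Y^*+\mathcal E\in\mathbb R^{N\times L\times O},\qquad
\mathcal Y^*=\mathcal G\times_1U_1\times_2U_2\times_3U_3,\qquad U_1=Z\eta+S.
$$
Each $U_j$ has at most $r$ columns, which are orthonormal. The measured covariates $Z\in\mathbb R^{N\times d}$ are arbitrary. The matrix $S$ is the unmeasured spatial component, with ZRY's coefficient $\eta_S$ absorbed into it. We condition on $(Z,S)$ throughout. The loss is
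$$
\mathcal L(\widehat{\mathcal Y})=\frac{\|\widehat{\mathcal Y}-\mathcal Y^*\|_F^2}{b^2NLO},
$$
where $b$ is the signal scale in Assumption 4.

### 3.3 Causal Assumptions

**Assumption 1 (Consistency and latent ignorability).** We observe the exposure $A_i\in[L]$ and the vector $y_i=\mathcal Y_{iA_i\cdot}$ for each unit. The entries of $\mathcal E$ are independent, centered and sub-Gaussian with variance proxy $\sigma^2$. They are independent of the exposures.

**Assumption 2 (Latent positivity).** The $A_i$ are independent and $\mathbb P(A_i=\ell)\ge p$ for all $i,\ell$. For a fixed $\epsilon\in(0,1)$, $Np\ge N^\epsilon$.

The propensities are otherwise arbitrary and unknown. We use the abbreviations
$$
q=Lp\le1,\qquad n=Nq,\qquad \kappa=\frac{\sigma^2}{b^2O},\qquad \beta=b^2NO.
$$
Here $q$ measures overlap, $n$ is the effective sample size, and $\kappa$ is the noise-to-signal ratio of one unit.

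### 3.4 A Three-Step Estimating Procedure

The procedure takes a bandwidth $k\in[N]$ and the constants in Assumptions 2–4. For $j\in[N]$, define symmetric matrices $H_j$ and $K_j$ by
$$
f^\top H_jf=\min_{z\in\operatorname{col}(Z)}\sum_{l>j}(l/j)^s\{\phi_l^\top(f-z)\}^2,\qquad K_j=(I+H_j)^{-1}.
$$
The numbers $\tau_i(j)=(K_j)_{ii}$ are ridge leverage scores (Alaoui and Mahoney 2015). Weighting the spectral tail in this way is familiar from sampling recovery (Krieg and Ullrich 2021).

Let $R=\lceil(2s-1)/\{\epsilon(s-1)\}\rceil$. Assign the units independently and uniformly to folds $I_0,\dots,I_R$. Put $\bar p=p/(R+1)$ and $\rho=L\bar p$.

#### 3.4.1 Step 1: Spectral compression and balancing

Set
$$
C_1=\frac{4rC_S^2}{s-1},\qquad k_0=N\wedge\lceil C_1^{1/(2s-1)}\rceil,\qquad k_1=\lceil n^{1/(2s-1)}\rceil .
$$
Let $\Psi_0\in\mathbb R^{N\times m}$ be an orthonormal basis of $\ker H_{k_0}=\operatorname{span}(Z,\phi_1,\dots,\phi_{k_0})$. Thus $m\lesssim1$. Obtain $\Psi$ from $\Psi_0$ by setting row $i$ to zero whenever
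$$
\frac{\tau_i(k_0)}{\operatorname{tr}K_{k_0}}+\frac{\tau_i(k_1)}{\operatorname{tr}K_{k_1}}>\frac{32\mu r}{N}.\tag{1}
$$
For weights $g_i$, write
$$
\Gamma_\ell=\operatorname{diag}\{g_i1(A_i=\ell)\}\Psi,\qquad B_\ell=\Gamma_\ell-\Psi .
$$
Subject to $0\le g_i\le1(i\in I_0)/\bar p$ and $\sum_{A_i=\ell}g_i\le2N$ for each $\ell$, minimize the imbalance
$$
\omega=\max\Big\{\max_\ell\|K_{k_0}^{1/2}B_\ell\|^2,\ \ L^{-1}\|K_{k_1}^{1/2}[B_1,\dots,B_L]\|^2\Big\}.
$$
Initialize $\widehat F\in\mathbb R^{N\times m}$ and $\widehat T_1,\dots,\widehat T_L\in\mathbb R^{m\times O}$ at zero. Run Steps 2 and 3 in rounds $t=1,\dots,R$.

#### 3.4.2 Step 2: Augmented estimation of the compressed tensor

Let $Y$ have rows $y_i^\top$. Compute
$$
\widetilde T_\ell=\Gamma_\ell^\top Y-B_\ell^\top\widehat F\widehat T_\ell .
$$
Stack these blocks into an $Lm\times O$ matrix and take its best rank-$r$ approximation. Project the result onto the Frobenius ball of radius $\sqrt{L\beta}$. Its blocks are the new $\widehat T_\ell$. Put $\widehat\Sigma=L^{-1}\sum_\ell\widehat T_\ell\widehat T_\ell^\top$.

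#### 3.4.3 Step 3: Stabilized spatial regression

For weights $w_i$ and $v_i$, define the quadratic form
$$
\mathcal Q(F)=\sum_iw_i\|\widehat T_{A_i}^\top f_i\|^2+\beta\sum_iv_i\|f_i\|^2+\beta\rho\operatorname{tr}(F^\top H_kF).
$$
The number $v_i$ is the weight of a pseudo-observation at unit $i$. Minimize $\sum_iv_i$ subject to
$$
0\le w_i\le1(i\in I_t),\qquad \sum_{A_i=\ell}w_i\le2N\bar p\ \text{ for each }\ell,\qquad v_i\ge1/N,
$$
and
$$
\mathcal Q(F)\ge\frac{\rho}{32}\|F\widehat\Sigma^{1/2}\|_F^2\quad\text{for all }F.\tag{2}
$$
This semidefinite program is always feasible. With its solution, let $\widetilde F$ minimize
$$
\sum_iw_i\|y_i-\widehat T_{A_i}^\top f_i\|^2+\beta\sum_iv_i\|f_i\|^2+\beta\rho\operatorname{tr}(F^\top H_kF).\tag{3}
$$
The new $\widehat F$ minimizes $\|(F-\widetilde F)\widehat\Sigma^{1/2}\|_F$ over the convex set
$$
\mathcal F=\big\{F:\ \|F\|_{2,\infty}^2\le4\mu r/N,\ \ \operatorname{tr}(F^\top H_jF)\le C_1j^{1-2s}\text{ for all }j\in[N]\big\}.
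$$
After round $R$, output $\widehat{\mathcal Y}_{\cdot\ell\cdot}=\widehat F\widehat T_\ell$. Ties in each optimization are broken by a fixed rule.

## 4 Theoretical Properties

### 4.1 Tensor Structural Assumptions

**Assumption 3 (Smooth spatial component).** For some $s>1$, every column $S^{(a)}$ of $S$ satisfies $|\phi_j^\top S^{(a)}|\le C_Sj^{-s}$ for all $j$.

This is Assumption 4 of ZRY, with $s$ equal to the ratio of their two exponents.

**Assumption 4 (Incoherence and scale).** We have $\|U_1\|_{2,\infty}^2\le\mu r/N$, $\|U_2\|_{2,\infty}^2\le\mu r/L$ and $\|\mathcal Y^*\|_F^2\le b^2NLO$.

Assumption 5 of ZRY implies this with $\mu=\mu_0$ and $b=\mu_1$. We need neither incoherence of $U_3$ nor a lower bound on any singular value.

### 4.2 Error Bounds

Let $c_0$ be the small constant fixed in Lemma 3. Define the *localization index*
$$
\Lambda_k=\sum_{i=1}^N\tau_i(k)\,1\{\tau_i(k)>c_0q/\log N\}.
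$$
It can be computed before any exposure or outcome is seen.

**Theorem 1 (Frobenius error bound).** *Under Assumptions 1–4, for every $G$, $k\in[N]$ and $x\ge1$, with probability at least $1-e^{-x}-N^{-2}$,*
$$
\mathcal L(\widehat{\mathcal Y})\lesssim k^{1-2s}+\frac{\kappa\,(k+L+O+x)}{n}+\frac{\Lambda_k+x}{n}.\tag{4}
$$
*Moreover, $\mathcal L(\widehat{\mathcal Y})\lesssim1$ always, and $\mathbb E\mathcal L(\widehat{\mathcal Y})$ satisfies (4) with $x=1$.*

The three terms are the approximation error, the noise, and the cost of spatial features that the realized exposures miss. The last does not decrease with $O$. Its size depends on the geometry of the graph.

Fix $\Delta\ge6$. Call a connected graph *geographic* if it is planar with maximum degree at most $\Delta$, or if it is the symmetrized $\nu$-nearest-neighbor graph of distinct points in the plane, with $\nu\le\Delta$. Nothing is assumed about the spacing of the points.

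**Theorem 2 (Localization).** *Every graph satisfies $\Lambda_k\lesssim k$. Every geographic graph satisfies $\Lambda_k\le2d$ for all $k\le cNq^2/\log^2N$.*

Let $\mathcal R(G)$ be the minimax expected loss on $G$. The supremum is over all covariates, tensors, propensities and noise laws allowed by Assumptions 1–4. Put
$$
\gamma=\frac{2s-1}{2s},\qquad 
\mathcal R_0=\Big(\frac\kappa n\Big)^{\gamma}+\frac{\kappa(L+O)}n+\frac1n .
$$

**Theorem 3 (Minimax rates).** *Let $d\ge2$ and $\mu\ge3$.*

*(a) Over all connected graphs on $N$ vertices,*
$$
\sup_G\mathcal R(G)\asymp1\wedge(\mathcal R_0+n^{-\gamma}).
$$

*(b) Let $\mathcal R_1(t)=1\wedge\big[\mathcal R_0+\min\{n^{-\gamma},(Nq^2/t)^{1-2s}\}\big]$. Then*
$$
\mathcal R_1(1)\lesssim\sup_{G\ \mathrm{geographic}}\mathcal R(G)\lesssim\mathcal R_1(\log^2N).
$$

*(c) Fix $L$, $p$ and $\sigma/b>0$, and let the constants depend on them. Then every geographic graph satisfies*
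$$
\mathcal R(G)\asymp(NO)^{-\gamma}+N^{-1}.
$$

*The estimator of Section 3.4 attains each upper bound for a suitable $k$.*

The two sides of (b) agree up to constants if $\kappa\gtrsim1$, or if $q\ge N^{-a}$ for a fixed $a<(2s-2)/(4s-3)$.

The table compares the rates for fixed $L$, $p$, $\sigma$ and $b$.

| Outcomes | ZRY bound, at least | Minimax, all graphs | Minimax, each geographic graph |
|---|---|---|---|
| $O$ fixed | $\log N$ | $N^{-\gamma}$ | $N^{-\gamma}$ |
| $O\le N^{1/(2s-1)}$ | $(\log N)/O$ | $N^{-\gamma}$ | $(NO)^{-\gamma}$ |
| $O\ge N^{1/(2s-1)}$ | $(\log N)/(N\wedge O)$ | $N^{-\gamma}$ | $N^{-1}$ |

Since $\gamma>1/2$, the last column is of smaller order than $A_5$ for every $O$.

The lower bound over all graphs also shows that ZRY's displayed bound needs an additional condition when $O$ is large. Take rank one, $\sigma=0$, $L=4$, uniform assignment and $O=N$. That bound is then $O(\log N/N)$ with probability $1-O(N^{-2})$. Projecting their estimator onto the Frobenius ball of Assumption 4 would give risk $O(\log N/N)$. However, Supplement C gives a tree, and tensors satisfying their Assumptions 1–5, for which every estimator has worst-case risk at least $cN^{-\gamma}$. ZRY describe their statement as simplified and defer further conditions to a supplement, which we have not seen. Our comparisons concern the displayed statement.

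### 4.3 Average Treatment Effect

Let $\theta^*_{\ell o}=N^{-1}\sum_i(\mathcal Y^*_{i\ell o}-\mathcal Y^*_{iLo})$, and let $\widehat\theta_{\ell o}$ be the same contrast of $\widehat{\mathcal Y}$. Cauchy–Schwarz gives
$$
O^{-1}\sum_o(\widehat\theta_{\ell o}-\theta^*_{\ell o})^2\le2Lb^2\mathcal L(\widehat{\mathcal Y}).
$$
In the setting of Theorem 3(c), imputation alone is therefore $\sqrt N$-consistent, in mean square across outcomes, once $O\ge N^{1/(2s-1)}$.

## 5 Discussion

Spatial smoothness makes consistent completion possible with a single outcome. Whether more outcomes improve the rate depends on the graph. On geographic graphs with fixed overlap, they act as additional samples until the parametric rate is reached. On some trees they do not improve the rate at all.

Our results have several limitations. They concern a new estimator and say nothing about the accuracy of ZRY's projected-gradient algorithm beyond the lower bounds. We treat ranks and incoherence as constants, whereas ZRY display their dependence. The procedure uses $s$, $p$ and the other class constants, and we do not address adaptation. Exposures are assumed independent given the confounders. Finally, we have not closed the logarithmic gap in Theorem 3(b).

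---

# Supplementary Material

## Supplement A: Proof of Theorem 1

We use four standard inequalities.

* **Matrix Bernstein** (Tropp 2012). Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le M$. If $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $V$, then $\mathbb P(\|\sum X_i\|\ge t)\le(d_1+d_2)\exp\{-t^2/(2V+2Mt/3)\}$.
* **Quadratic forms** (Hsu et al. 2012). If $e$ has independent centered $\sigma^2$-sub-Gaussian entries, then $\|Me\|^2\lesssim\sigma^2(\|M\|_F^2+x\|M\|^2)$ with probability at least $1-e^{-x}$.
* **Vector contraction** (Maurer 2016). If $h_i$ is $a_i$-Lipschitz, then $\mathbb E\sup_\Theta\sum_i\varepsilon_ih_i(\theta_i)\le\sqrt2\,\mathbb E\sup_\Theta\sum_{i,j}a_i\varepsilon_{ij}\theta_{ij}$, for independent random signs.
* **Talagrand's inequality** (Klein and Rio 2005). Let $W$ be a supremum of sums of independent centered terms bounded by $M$, each sum having variance at most $V$. Then $W\le2\mathbb EW+C(\sqrt{Vy}+My)$ with probability at least $1-e^{-y}$.

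The two projections give $\|\widehat F\|_F\lesssim1$ and $\sum_\ell\|\widehat T_\ell\|_F^2\le L\beta$. Hence $\mathcal L\lesssim1$ always. The right side of (4) is at least $1/N$, so we may assume that $N$ exceeds a large constant.

### A.1 A stable factorization

Let $H_j^0=\sum_{l>j}(l/j)^s\phi_l\phi_l^\top$ and $K_j^0=(I+H_j^0)^{-1}$. The difference
$$
H_j^0-H_j=H_j^0Z(Z^\top H_j^0Z)^+Z^\top H_j^0
$$
is positive semidefinite of rank at most $d$. So is $K_j-K_j^0$. Since $K_j\preceq I$,
$$
\operatorname{tr}(K_j-K_j^0)\le d,\qquad \operatorname{tr}K_j\le d+\frac{sj}{s-1}\lesssim j.\tag{5}
$$

Write $M_\ell=\mathcal Y^*_{\cdot\ell\cdot}$, $T_\ell=\Psi^\top M_\ell$ and $\Sigma=L^{-1}\sum_\ell T_\ell T_\ell^\top$.

**Lemma 1.** *There is $F^*\in\mathcal F$ with $M_\ell=F^*T_\ell$ for every $\ell$. The stack of the $T_\ell$ has rank at most $r$, and*
$$
\operatorname{tr}\Sigma\le\beta,\qquad T_\ell T_\ell^\top\preceq\mu r\,\Sigma.\tag{6}
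$$
*Every nonzero row $\psi_i$ of $\Psi$ satisfies $\|\psi_i\|^2\lesssim1/N$ and $\tau_i(j)\lesssim j/N$ for $j\in\{k_0,k_1\}$.*

*Proof.* Assumption 3 gives
$$
\operatorname{tr}(U_1^\top H_jU_1)\le rC_S^2j^{-s}\sum_{l>j}l^{-s}\le C_1j^{1-2s}/4 .
$$
The squared distance from $f$ to $\ker H_j$ is at most $f^\top H_jf$. By the choice of $k_0$, it follows that $\|\Psi_0^\top U_1u\|\ge\sqrt3/2$ for every unit vector $u$.

The left side of (1) sums to two over $i$, so at most $N/(16\mu r)$ rows are removed. These rows of $U_1$ have total squared norm at most $1/16$. Therefore $\|\Psi^\top U_1u\|\ge\sqrt3/2-1/4>1/2$.

Set $F^*=U_1(\Psi^\top U_1)^+$. The pseudoinverse has norm at most two, so $F^*\in\mathcal F$. It is a left inverse, and the columns of $M_\ell$ lie in $\operatorname{col}(U_1)$. Hence $F^*T_\ell=M_\ell$.

The rows of each $T_\ell$ lie in $\operatorname{col}(U_3)$, which gives the rank bound. Since $\|\Psi\|\le1$, we have $\operatorname{tr}\Sigma\le\beta$. Write $T_\ell=\sum_a(U_2)_{\ell a}T^{(a)}$. Cauchy–Schwarz and orthonormality of $U_2$ give
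$$
\|T_\ell^\top u\|^2\le\frac{\mu r}L\sum_a\|T^{(a)\top}u\|^2=\mu r\,u^\top\Sigma u .
$$
The last assertion follows from (1), (5) and $\Psi_0\Psi_0^\top\preceq K_{k_0}$. ∎

### A.2 Balance

The following subsample is used only in the proof. Given $A_i=\ell$, retain unit $i$ independently with probability $p/\mathbb P(A_i=\ell)$. For a fixed fold $t$, let $\xi_{i\ell}$ indicate that $i\in I_t$, $A_i=\ell$ and $i$ is retained. The vectors $(\xi_{i\ell})_\ell$ are independent across units. Each has at most one nonzero entry, and $\mathbb E\xi_{i\ell}=\bar p$. Put $\xi_i=\sum_\ell\xi_{i\ell}$.

Since $L\le N$ and $Np\ge N^\epsilon$, Chernoff's inequality shows that with probability at least $1-N^{-3}$,
$$
\sum_i\xi_{i\ell}\le2N\bar p\quad\text{for every level and every fold.}\tag{7}
$$

**Lemma 2.** *With probability at least $1-CN^{-3}$, we have $\omega\lesssim N^{-1/R}$.*

*Proof.* On (7), the weights $g_i=\xi_i/\bar p$ from fold $0$ are feasible. It suffices to bound their imbalance.

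Take a set $J$ of $l$ levels and $j\in\{k_0,k_1\}$. Then $K_j^{1/2}[B_\ell]_{\ell\in J}=\sum_iX_i$, where
$$
X_i=K_j^{1/2}e_i(\zeta_i\otimes\psi_i)^\top,\qquad \zeta_i=(\xi_{i\ell}/\bar p-1)_{\ell\in J},
$$
and $e_i$ is a coordinate vector. The vector $\zeta_i$ is centered, has covariance at most $I/\bar p$, and satisfies $\|\zeta_i\|^2\le2/\bar p^2$. By Lemma 1 and (5),
$$
\|X_i\|^2\lesssim\frac j{(Np)^2},\qquad
\Big\|\sum_i\mathbb EX_iX_i^\top\Big\|\lesssim\frac l{Np},\qquad
\Big\|\sum_i\mathbb EX_i^\top X_i\Big\|\lesssim\frac j{Np}.
$$
Matrix Bernstein gives $\|\sum X_i\|^2\lesssim(l+j)\log^2N/(Np)$ with probability at least $1-N^{-4}$.

Apply this to every single level with $j=k_0$, and to $J=[L]$ with $j=k_1$. Since $n\ge Np\ge N^\epsilon$,
$$
\omega\lesssim\Big(\frac1{Np}+\frac{k_1}n\Big)\log^2N\lesssim N^{-2\epsilon(s-1)/(2s-1)}\log^2N\lesssim N^{-1/R}.\qquad∎
$$

### A.3 The cost of pseudo-observations

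The next lemma is the main step. It shows that a diagonal correction of total size about $\Lambda_k$ restores curvature in every direction. Separating units by leverage is in the spirit of Cohen et al. (2015). Matrix concentration handles the units of low leverage. For the others we use truncation and duality, which avoids a logarithmic loss.

**Lemma 3.** *Fix a fold and $x\ge1$, and let $c_0$ be sufficiently small. With probability at least $1-e^{-x}-N^{-3}$, there are $u_i\ge0$ with $\sum_iu_i\lesssim\Lambda_k+x$ such that, for all $F$,*
$$
\frac\rho8\|F\Sigma^{1/2}\|_F^2\le\sum_i\xi_i\|T_{A_i}^\top f_i\|^2+\beta\sum_iu_i\|f_i\|^2+\frac{\beta\rho}8\operatorname{tr}(F^\top H_kF).\tag{8}
$$

*Proof.* Assume $\Sigma\ne0$, as otherwise the claim is trivial. Work on the range of $\Sigma$, which has dimension at most $m$. Define
$$
P_i=\sum_\ell\xi_{i\ell}\,\Sigma^{-1/2}T_\ell T_\ell^\top\Sigma^{-1/2}.
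$$
These matrices are independent, with $\mathbb EP_i=\rho I$ and $0\preceq P_i\preceq\mu rI$. Abbreviate $K=K_k$ and $\tau_i=\tau_i(k)$. Let
$$
\mathcal B=\{i:\tau_i>c_0q/\log N\},\qquad \mathcal P(\Theta)=\rho\operatorname{tr}(\Theta^\top K^{-1}\Theta).
$$

*Units outside $\mathcal B$.* Consider the centered matrices
$$
X_i=(K^{1/2}e_ie_i^\top K^{1/2})\otimes(I-P_i/\rho).
$$
We have $\|X_i\|\le\mu r\tau_i/\rho$ and
$$
\mathbb EX_i^2\preceq(\mu r\tau_i/\rho)\,(K^{1/2}e_ie_i^\top K^{1/2})\otimes I .
$$
For the sum over $i\notin\mathcal B$, both Bernstein parameters are thus at most $Cc_0/\log N$. Choose $c_0$ so that this sum has norm at most $1/16$ with probability at least $1-N^{-3}$. On that event, for all $\Theta$,
$$
\rho\sum_{i\notin\mathcal B}\|\theta_i\|^2\le\sum_{i\notin\mathcal B}\theta_i^\top P_i\theta_i+\mathcal P(\Theta)/16.\tag{9}
$$

*Units in $\mathcal B$: truncation.* Let $\Pi$ be the projection onto the unit ball, and set $h_i(\theta)=\Pi(\theta)^\top P_i\Pi(\theta)$. This function is $2\|P_i\|$-Lipschitz and satisfies
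$$
0\le h_i(\theta)\le\mu r\wedge\theta^\top P_i\theta,\qquad \mathbb Eh_i(\theta)=\rho(\|\theta\|^2\wedge1).
$$
Put
$$
W(a)=\sup_{\mathcal P(\Theta)\le a}\sum_{i\in\mathcal B}\{\mathbb Eh_i(\theta_i)-h_i(\theta_i)\}.
$$
Symmetrize, apply vector contraction conditionally on the $P_i$, and use Cauchy–Schwarz in the norm $\mathcal P^{1/2}$. Since $\mathbb E\|P_i\|^2\le\mu r\,\mathbb E\operatorname{tr}P_i\lesssim\rho$, this gives
$$
\mathbb EW(a)\lesssim\sqrt{a/\rho}\,\Big(m\sum_{i\in\mathcal B}\tau_i\,\mathbb E\|P_i\|^2\Big)^{1/2}\lesssim\sqrt{a\Lambda_k}.
$$
Each sum in $W(a)$ has variance at most $\mu r\rho\|\Theta\|_F^2\le\mu ra$. By Talagrand's inequality, with probability at least $1-e^{-y}$,
$$
W(a)\lesssim\sqrt{a\Lambda_k}+\sqrt{ay}+y .
$$
Let $a_0=C(\Lambda_k+x)$ with $C$ large. Apply this bound with $a=2^ja_0$ and $y=2^j(x+1)$ for all $j\ge0$. With probability at least $1-e^{-x}$, we get $W(2^ja_0)\le2^ja_0/32$ for every $j$. Hence, for all $\Theta$,
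$$
\rho\sum_{i\in\mathcal B}(\|\theta_i\|^2\wedge1)\le\sum_{i\in\mathcal B}\theta_i^\top P_i\theta_i+\mathcal P(\Theta)/16+a_0.\tag{10}
$$

*Units in $\mathcal B$: duality.* Fix a sample on which (10) holds, and consider the quadratic form
$$
\mathcal D(\Theta)=\frac\rho4\sum_{i\in\mathcal B}\|\theta_i\|^2-\sum_{i\in\mathcal B}\theta_i^\top P_i\theta_i-\mathcal P(\Theta)/16 .
$$
Minimize $\sum u_i$ subject to $u_i\ge0$ and $\mathcal D(\Theta)\le\sum u_i\|\theta_i\|^2$ for all $\Theta$. This semidefinite program is strictly feasible and attains its minimum. Its dual variable is a positive semidefinite matrix whose diagonal blocks have trace at most one. Viewing that matrix as a covariance, strong duality identifies the minimum with
$$
\sup\big\{\mathbb E\mathcal D(\Theta):\ \Theta\text{ centered Gaussian},\ \mathbb E\|\theta_i\|^2\le1\text{ for all }i\big\}.
$$
For such $\Theta$ we have $\mathbb E\|\theta_i\|^4\le3(\mathbb E\|\theta_i\|^2)^2$. The inequality $z\wedge1\ge z-z^2/4$ then gives
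$$
\mathbb E(\|\theta_i\|^2\wedge1)\ge\mathbb E\|\theta_i\|^2/4 .
$$
Averaging (10) over $\Theta$ shows that $\mathbb E\mathcal D(\Theta)\le a_0$. Thus there are feasible $u_i$ with $\sum u_i\le a_0$.

Add the inequality $\mathcal D(\Theta)\le\sum u_i\|\theta_i\|^2$ to (9), and use $K^{-1}=I+H_k$. This yields
$$
\frac\rho8\|\Theta\|_F^2\le\sum_i\theta_i^\top P_i\theta_i+\sum_iu_i\|\theta_i\|^2+\frac\rho8\operatorname{tr}(\Theta^\top H_k\Theta).
$$
Taking $\Theta=F\Sigma^{1/2}$ and using $\|\Sigma\|\le\beta$ proves (8). ∎

### A.4 One round of the procedure

After round $t$, let $D_\ell=\widehat T_\ell-T_\ell$ and
$$
\delta_t=\frac1{L\beta}\sum_\ell\|D_\ell\|_F^2,\qquad 
\alpha_t=\frac1\beta\|(\widehat F-F^*)\Sigma^{1/2}\|_F^2 .
$$
Initially $\delta_0+\alpha_0\lesssim1$. Let $\mathfrak r$ denote the right side of (4). We work on (7), the event of Lemma 2, and the events of Lemma 3 for folds $1,\dots,R$.

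*Step 2.* Let $E$ be the $N\times O$ matrix of observed noise. With the iterates from round $t-1$, Lemma 1 gives
$$
\widetilde T_\ell-T_\ell=B_\ell^\top(F^*-\widehat F)T_\ell-B_\ell^\top\widehat FD_\ell+\Gamma_\ell^\top E.\tag{11}
$$
Put $V=(F^*-\widehat F)\Sigma^{1/2}$. Both $F^*$ and $\widehat F$ lie in $\mathcal F$, and $k_1^{1-2s}\le1/n$. By (6),
$$
\sum_\ell\|B_\ell^\top(F^*-\widehat F)T_\ell\|_F^2
\le\mu r\sum_\ell\|B_\ell^\top V\|_F^2
\le\mu rL\omega\operatorname{tr}(V^\top K_{k_1}^{-1}V)
\lesssim L\beta\omega\Big(\alpha_{t-1}+\frac1n\Big).
$$
For the second term of (11), $\|B_\ell^\top\widehat F\|^2\le\omega\operatorname{tr}(\widehat F^\top K_{k_0}^{-1}\widehat F)\lesssim\omega$.

For the third, let $\Gamma=[\Gamma_1,\dots,\Gamma_L]$. Its blocks have disjoint row supports, so
$$
\|\Gamma\|^2\le\max_\ell\sum_{A_i=\ell}g_i^2\|\psi_i\|^2\lesssim1/p .
$$
The matrix $\Gamma$ is independent of $E$. For unit vectors $u,u'$, the variable $u^\top\Gamma^\top Eu'$ is therefore conditionally sub-Gaussian with variance proxy $C\sigma^2/p$. A union bound over $1/4$-nets of the two spheres gives
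$$
\|\Gamma^\top E\|^2\lesssim\sigma^2(L+O+x)/p=L\beta\,\kappa(L+O+x)/n
$$
with probability at least $1-e^{-x}$.

Let $T$ and $\widetilde T$ be the stacked matrices. Since $T$ has rank at most $r$, the rank-$r$ truncation of $\widetilde T$ is within squared Frobenius distance $8r\|\widetilde T-T\|^2$ of $T$. Projection onto a ball containing $T$ does not increase this distance. We conclude that
$$
\delta_t\lesssim\omega(\delta_{t-1}+\alpha_{t-1})+\mathfrak r.\tag{12}
$$

*Step 3: the weights.* Now use the new $\widehat T_\ell$ and $D_\ell$. For all $F$ and $f$,
$$
\|F\widehat\Sigma^{1/2}\|_F^2\le2\|F\Sigma^{1/2}\|_F^2+2\beta\delta_t\|F\|_F^2,
$$
$$
\|T_\ell^\top f\|^2\le2\|\widehat T_\ell^\top f\|^2+2\|D_\ell\|_F^2\|f\|^2 .
$$
Together with (7) and (8), these show that the following weights are feasible:
$$
w_i=\xi_i,\qquad v_i=1/N+u_i+\xi_i\|D_{A_i}\|_F^2/\beta+\rho\delta_t .
$$
The optimal weights therefore satisfy
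$$
\sum_iv_i\lesssim\Lambda_k+x+N\rho\,\delta_t.\tag{13}
$$

*Step 3: the bias.* The minimizer of (3) is linear in the responses. Write $\widetilde F-F^*=V_0+V_1$, where $V_0$ is the error with noiseless responses and $V_1$ is the contribution of the noise.

With noiseless responses, (3) is a nonnegative quadratic function with quadratic part $\mathcal Q$ and minimizer $F^*+V_0$. Its value at $F^*$ is thus at least $\mathcal Q(V_0)$. Using $F^*\in\mathcal F$ and the constraints on $\sum_{A_i=\ell}w_i$,
$$
\begin{aligned}
\mathcal Q(V_0)&\le\sum_iw_i\|D_{A_i}^\top f_i^*\|^2+\beta\sum_iv_i\|f_i^*\|^2+\beta\rho C_1k^{1-2s}\\
&\lesssim\beta\rho\,\delta_t+\frac\beta N\sum_iv_i+\beta\rho k^{1-2s}.
\end{aligned}
$$
Since $N\rho\asymp n$, inequalities (2) and (13) give $\|V_0\widehat\Sigma^{1/2}\|_F^2\lesssim\beta(\delta_t+\mathfrak r)$.

*Step 3: the noise.* Vectorize by rows, and let $Q\succ0$ be the matrix of $\mathcal Q$. Let $X$ be block diagonal with blocks $\widehat T_{A_i}^\top$, and let $W=\operatorname{diag}(w)\otimes I_O$. Then
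$$
\operatorname{vec}(V_1\widehat\Sigma^{1/2})=M\operatorname{vec}(E),\qquad M=(I\otimes\widehat\Sigma^{1/2})Q^{-1}X^\top W .
$$
Because $w_i\le1$, we have $X^\top W^2X\preceq Q$. Because $\|\widehat\Sigma\|\le\beta$, we have $Q\succeq\rho H_k\otimes\widehat\Sigma$. Averaging the latter with (2) gives $Q\succeq(\rho/64)K_k^{-1}\otimes\widehat\Sigma$.

For any matrix $J$, the relation $JJ^\top\preceq Q$ implies $J^\top Q^{-1}J\preceq I$. Take $J=(\rho/64)^{1/2}K_k^{-1/2}\otimes\widehat\Sigma^{1/2}$. It follows that
$$
MM^\top\preceq(I\otimes\widehat\Sigma^{1/2})Q^{-1}(I\otimes\widehat\Sigma^{1/2})\preceq\frac{64}\rho K_k\otimes I_m .
$$
The matrix $M$ is determined by the exposures, the folds and the noise in $I_0,\dots,I_{t-1}$. It acts only on the noise in $I_t$. Conditionally on those variables, the quadratic-form inequality and (5) give, with probability at least $1-e^{-x}$,
$$
\|V_1\widehat\Sigma^{1/2}\|_F^2\lesssim\sigma^2(k+x)/\rho\lesssim\beta\,\mathfrak r .
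$$

Since $F^*\in\mathcal F$, the final projection at most doubles the error in the seminorm $\|\cdot\,\widehat\Sigma^{1/2}\|_F$. Also $\|\widehat F-F^*\|_F\lesssim1$. Hence
$$
\alpha_t\le\frac2\beta\|(\widehat F-F^*)\widehat\Sigma^{1/2}\|_F^2+2\delta_t\|\widehat F-F^*\|_F^2\lesssim\delta_t+\mathfrak r.\tag{14}
$$

### A.5 Conclusion

Iterate (12) and (14) over the fixed number $R$ of rounds. By Lemma 2,
$$
\delta_R+\alpha_R\lesssim\omega^R+\mathfrak r\lesssim N^{-1}+\mathfrak r\lesssim\mathfrak r .
$$
The identity $\widehat F\widehat T_\ell-M_\ell=\widehat FD_\ell+(\widehat F-F^*)T_\ell$ gives $\mathcal L\lesssim\delta_R+\alpha_R$.

The total failure probability is at most $(2R+1)e^{-x}+CN^{-3}$. Replacing $x$ by $x+\log(2R+1)$ proves (4). Integrating over $x$ and using $\mathcal L\lesssim1$ gives the bound in expectation. ∎

## Supplement B: Proof of Theorem 2

The bound $\Lambda_k\lesssim k$ follows from (5). For geographic graphs we first bound the eigenvalues. Write $\mathrm{En}(f)=\sum_{\{i,j\}\text{ an edge}}(f_i-f_j)^2$. The $\lambda_j$ are the min–max values of $\mathrm{En}(f)/\sum_i\deg(i)f_i^2$.

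**Lemma 4.** *A geographic graph has bounded degree and satisfies $\lambda_j\lesssim j/N$ for all $j$.*

*Proof.* For bounded-degree planar graphs, Kelner et al. (2011, Theorem 1.1) prove the bound $O(j/N)$ for the unnormalized Laplacian. The normalized eigenvalues are no larger.

For nearest-neighbor graphs we adapt the annulus method of Grigor'yan, Netrusov and Yau (2004). Their Theorem 1.1 implies the following. For any finite nonatomic measure on the plane and any $j$, there are $j$ annuli $\{t_1\le\|z-a\|<t_2\}$, each carrying at least a fraction $c/j$ of the mass, whose doubles $\{t_1/2\le\|z-a\|<2t_2\}$ are disjoint.

Let $z_i$ be the locations. Let $D_i$ be the closed disc about $z_i$ whose radius $\varrho_i$ is the distance to the $\nu$th neighbor. Any point $z$ lies in at most $6\nu+1$ of these discs, by a standard argument (cf. Miller et al. 1997). Otherwise, some half-open $60^\circ$ cone at $z$ contains $\nu+1$ of their centers other than $z$. The farthest of these centers then has $\nu$ other locations strictly inside its disc, which is impossible. In particular, degrees are at most $7\nu$.

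Consider the cutoff $\chi_t(z)=1\wedge(2-\|z-a\|/t)_+$, with $\chi_0=0$. An edge from $i$ to one of its $\nu$ nearest neighbors contributes at most $(\varrho_i\wedge t)^2/t^2$ to $\mathrm{En}(\chi_t)$. It contributes nothing unless $D_i$ meets the disc of radius $2t$ about $a$. In that case $D_i$ contains a disc of radius $\varrho_i\wedge t$ lying within distance $4t$ of $a$. Comparing areas gives
$$
\mathrm{En}(\chi_t)\le16\nu(6\nu+1).
$$

Let $e$ be one hundredth of the smallest distance between locations. Spread unit mass uniformly on the disc of radius $e$ about each $z_i$, and take the $j$ annuli for this measure. We may assume $cN/j\ge3$, since always $\lambda_j\le2$. Each annulus meets at least $cN/j$ of the small discs, so $t_2\ge49e$.

The function $f=\chi_{t_2}-\chi_{t_1/2}$ vanishes outside the doubled annulus and has bounded energy. Consider the centers whose small discs meet the annulus. At each of them $\chi_{t_2}\ge48/49$. If $t_1\ge8e$, then $\chi_{t_1/2}\le1/4$ at each of them. If $t_1<8e$, then $\chi_{t_1/2}$ is nonzero at no more than one location. In either case $\sum_if(z_i)^2\gtrsim N/j$.

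We have constructed $j$ functions $f^{(1)},\dots,f^{(j)}$ with disjoint supports. An edge touches at most two supports, so $\mathrm{En}(\sum c_lf^{(l)})\le2\sum c_l^2\,\mathrm{En}(f^{(l)})$. The min–max principle completes the proof. ∎

Next we use a path argument familiar from bounds on spectral measures (Lyons and Oveis Gharan 2018). Let $f$ be a unit vector in $\operatorname{span}(\phi_1,\dots,\phi_j)$, and put $g_i=f_i/\sqrt{\deg(i)}$. Then $\mathrm{En}(g)\le\lambda_j$.

Choose a connected set of $t=\lceil\sqrt{N/j}\rceil$ vertices containing $i$. It contains a vertex $i'$ with $g_{i'}^2\le1/t$. Cauchy–Schwarz along a path in the set gives $(g_i-g_{i'})^2\le t\lambda_j$. Maximizing $f_i^2$ over $f$ and applying Lemma 4,
$$
\sum_{l\le j}\phi_l(i)^2\lesssim1/t+t\lambda_j\lesssim\sqrt{j/N}.
$$
Summing over dyadic ranges of frequencies yields
$$
(K_k^0)_{ii}\lesssim\sum_{a\ge0}2^{-as}\sqrt{2^ak/N}\lesssim\sqrt{k/N}.
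$$
For $k\le cNq^2/\log^2N$, this is at most half the threshold in the definition of $\Lambda_k$. Any unit above the threshold then has $\tau_i(k)\le2(K_k-K_k^0)_{ii}$. By (5), $\Lambda_k\le2d$. ∎

## Supplement C: Proof of Theorem 3

### C.1 Upper bounds

Let $k_*=(n/\kappa)^{1/(2s)}$, with $k_*=\infty$ when $\kappa=0$. For $1\le\bar k\le N$, the bandwidth $k=\lceil k_*\wedge\bar k\rceil$ gives
$$
\mathbb E\mathcal L\lesssim1\wedge(\mathcal R_0+\bar k^{1-2s}+\Lambda_k/n).
$$
For (a), take $\bar k=n^{1/(2s)}$ and use $\Lambda_k\lesssim k$. For (b), take instead $\bar k=cNq^2/(2\log^2N)$ whenever this is larger, and use $\Lambda_k\le2d$. Part (c) follows from (b) because $2s-1>1$.

### C.2 A family of rank-one tensors

It suffices to prove each term of the lower bounds separately. Call the levels $\ell\le L/2$ *active*. Give every unit propensity $p$ at each active level and $2/L-p$ at each other level. Let the noise be Gaussian, let $Z$ contain the constant vector, and take
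$$
\mathcal Y^*_{i\ell o}=\tfrac b2\,f_i\,a_\ell\,g_o .
$$
Here $a_\ell=0$ at inactive levels. All other entries of $f,a,g$ lie in $[0.9,1.1]$, and equal one unless stated otherwise.

All three modes have incoherence at most three, and Assumption 4 holds. Since $U_1=f/\|f\|$, Assumption 3 holds if $f\in\operatorname{col}(Z)$, or if
$$
|\phi_j^\top(f-\mathbf 1)|\le0.9\,C_S\sqrt N\,j^{-s}\quad\text{for all }j.\tag{15}
$$

We use the following form of Shannon's lower bound.

**Lemma 5.** *Let $\kappa>0$, and let $\mathcal C\subset[-h,h]^k$ have volume at least $h^k$. Suppose the tensors $\mathcal Y_u$, $u\in\mathcal C$, belong to this family and satisfy Assumption 3. Suppose also that $u\mapsto\mathcal Y_u$ is affine, with*
$$
\|\mathcal Y_u-\mathcal Y_{u'}\|_F^2=\alpha\, b^2NLO\,\|u-u'\|^2 .
$$
*If $\alpha h^2\lesssim\kappa/n$, then $\mathcal R(G)\gtrsim k\alpha h^2$.*

*Proof.* Let $u$ be uniform on $\mathcal C$. The data laws satisfy $\mathrm{KL}(P_u\|P_0)=n\alpha\|u\|^2/(2\kappa)\lesssim k$. The mutual information between $u$ and the data is therefore at most $Ck$. So the conditional differential entropy of $u$ is at least $k\log h-Ck$.

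For any estimator $\widehat u$, this entropy is at most $(k/2)\log(2\pi e\,\mathbb E\|\widehat u-u\|^2/k)$. Thus $\mathbb E\|\widehat u-u\|^2\gtrsim kh^2$. Finally, projecting a tensor estimator onto the affine span of the family cannot increase its loss. ∎

### C.3 Terms present on every graph

*Outcome and exposure factors.* Let $g=\mathbf 1+u$ with $u\in[-h,h]^O$ and $h^2=0.01\wedge(O\kappa/n)$. Here $\alpha\asymp1/O$, and Lemma 5 gives $\mathcal R(G)\gtrsim1\wedge(O\kappa/n)$. Perturbing the active entries of $a$ similarly gives $1\wedge(L\kappa/n)$.

*The term $1/n$.* Let the second covariate be the indicator of a set $J$ of $\lceil1/q\rceil$ units. Take $f=\mathbf 1\pm0.1\cdot\mathbf 1_J$. With probability $(1-q/2)^{|J|}\ge e^{-2}$, no unit in $J$ receives an active level. The data then carry no information about the sign. Hence $\mathcal R(G)\gtrsim|J|/N\ge1/n$.

By these bounds, we may now assume $\kappa\le n$ and $n\ge100$.

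*The term $(\kappa/n)^\gamma$ when $0<\kappa\lesssim q$.* Let $k=\lceil k_*\rceil$. If $k>N$, this term is at most $N^{1-2s}\le1/n$. Otherwise put $\Phi=[\phi_1,\dots,\phi_k]$, $f=\mathbf 1+\Phi u$ and
$$
h=c\sqrt{\kappa/q},\qquad\mathcal C=\{u:\|u\|_\infty\le h,\ \|\Phi u\|_\infty\le h\}.
$$
Vaaler (1979) proved that every $k$-dimensional central section of a cube of side one has volume at least one. Applying this to the isometry $u\mapsto(u,\Phi u)/\sqrt2$ gives $\operatorname{vol}(\mathcal C)\ge h^k$.

Since $h=c\sqrt Nk_*^{-s}$, a small $c$ ensures both $h\le0.1$ and (15). Lemma 5 with $\alpha\asymp1/N$ gives $\mathcal R(G)\gtrsim k\kappa/n\ge(\kappa/n)^\gamma$. This completes the proof of (c).

### C.4 Graphs with localized eigenvectors

In this subsection $m\ge2$ denotes a path length, and $2km\le N/2$. Start with a connected base graph on $N-2km$ vertices. Attach $k$ pairs of pendant paths, each path having $m$ vertices. The two paths in a pair attach to the same base vertex.

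For pair $l$, define $\chi_l$ to be $\pm\sqrt{\deg}\,\sin\{\pi t/(2m)\}$ at distance $t$ along the two paths, with opposite signs on the two, and zero elsewhere. Direct substitution shows that $\chi_l$ is an eigenvector with eigenvalue
$$
\lambda_*=1-\cos\frac\pi{2m}\le\frac{\pi^2}{8m^2}.
$$
These vectors have disjoint supports, $\|\chi_l\|^2=2m$ and $\|\chi_l\|_\infty\le\sqrt2$. Include their normalizations in the eigenbasis. Their indices are at most the number $J_*$ of eigenvalues not exceeding $\lambda_*$. We use two base graphs.

*A tree.* Let the base be a star, with every path attached to its center. Delete the center's row and column from the Laplacian. Each leaf of the star contributes the eigenvalue $1>\lambda_*$. Each path contributes $1-\cos\{(2j-1)\pi/(2m)\}$ for $j\in[m]$. Interlacing gives $J_*\le2k+1$.

*A geographic graph.* Let the base be a grid with $\lceil\sqrt N\rceil$ columns, filled row by row. Attach the pairs at distinct vertices. The result is planar with degree at most six.

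Partition it into $O(k+N/m^2)$ rectangular grids with at most $t=\lfloor m/2\rfloor$ vertices per side, counting path segments as rectangles. On each rectangle, a function $z$ with sum zero has energy at least $(4/t^2)\sum z_i^2$. If $z\ne0$ sums to zero on every rectangle, then
$$
\frac{\mathrm{En}(z)}{\sum_i\deg(i)z_i^2}\ge\frac{16}{6m^2}>\lambda_* .
$$
The min–max principle gives $J_*\lesssim k+N/m^2$.

On either graph, take $f=\mathbf 1+\sum_lu_l\chi_l$ with $|u_l|\le h\le0.07$. Then $\alpha\asymp m/N$. Condition (15) holds if, for a sufficiently small $c$,
$$
h^2m\le cNJ_*^{-2s}.\tag{16}
$$

*The term $(\kappa/n)^\gamma$ when $q<\kappa\le n$.* Use the geographic graph with $k=\lceil k_*\rceil\le\sqrt N+1$ and $m=\lfloor N/(4k)\rfloor$. Since $N\ge100$, we have $m\ge2$. Also $J_*\lesssim k+k^2/N\lesssim k$. The choice $h^2=ck^{1-2s}$ satisfies (16), and $\alpha h^2\asymp k^{-2s}\le\kappa/n$. Lemma 5 gives risk at least $ck^{1-2s}\asymp(\kappa/n)^\gamma$.

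*The terms that persist without noise.* Let $m=\lceil2/q\rceil$ and $k=\lceil k^\circ/24\rceil$, where
$$
k^\circ=\begin{cases}n^{1/(2s)}&\text{on the tree},\\ \max\{n^{1/(2s)},Nq^2\}&\text{on the geographic graph.}\end{cases}
$$
Since $k^\circ\le n$, we have $k\le n/12$ and $2km\le N/2$. In both cases $J_*\lesssim k^\circ$. The choice $h^2=cn(k^\circ)^{-2s}\le c$ therefore satisfies (16).

Let the $u_l$ be independent and uniform on $\{-h,h\}$. With probability $(1-q/2)^{2m}\ge e^{-6}$, no unit in pair $l$ receives an active level. On that event, $u_l$ remains uniform given the data, whatever the values of $O$ and $\sigma$. The Bayes risk is thus at least
$$
e^{-6}k\alpha h^2\asymp(k^\circ)^{1-2s}.
$$
This equals $n^{-\gamma}$ on the tree, and $\min\{n^{-\gamma},(Nq^2)^{1-2s}\}$ on the geographic graph. Parts (a) and (b) follow. ∎
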